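\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\prox}{prox}
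\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\ri}{ri}

\title{Lower Bounds for Nonanticipative Reformulations of\\
Nested Conditional Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario decomposition methods handle a conditional value-at-risk
(CVaR) objective by adding one nonanticipative variable, which makes
the program risk-neutral. We determine the cost of extending this
device to nested risk measures, on a tree with $N\geq2$ stages and $b$
equally likely branches per node. For nested mean--CVaR with positive
weights on both terms, the smallest exact convex risk-neutral
reformulation adds either $(N-1)(b-1)+1$ or $(N-1)(b-1)+2$ variables
per scenario. For nested $\cvar_\alpha$ with $(1-\alpha)b$ an integer,
any such reformulation with $m$ variables has worst-case error at least
$1-(1-\alpha)^{N-1}-(m+1)/((1-\alpha)b)$ on costs bounded by $1$.
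Monotone stochastic variational inequalities escape these bounds. They
represent both risk measures with $2N-1$ variables, and this is optimal
for the first when $b\geq4$. The resulting resolvents reduce to
univariate equations, so the CVaR application of B\`ui's
block-activated algorithm extends to nested objectives.
\end{abstract}

\section{Introduction}
\label{sec:1}

B\`ui \cite{Bui25} recently devised a block-activated algorithm for
multi-stage stochastic variational inequalities and applied it to the
minimization of CVaR. We ask how far this application extends to the
nested risk measures of \cite{RS06}, in the following instance of the
decision model of \cite{RW91}.

\begin{model}
\label{m:1}
Let $N\geq2$ and $b\geq2$. The scenarios
$\xi=(\xi_{[1]},\ldots,\xi_{[N]})\in\Xi=\{1,\ldots,b\}^N$ are equally
likely, and mappings on $\Xi$ carry the expectation scalar product. A
\emph{stage-$k$ node} is the set of all scenarios with a given history
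$(\xi_{[1]},\ldots,\xi_{[k-1]})$, and $(\nu,i)$ denotes the $i$th child
of the node $\nu$. Given $r=(r_1,\ldots,r_N)\in\{0,1,\ldots\}^N$, put
$|r|=r_1+\cdots+r_N$. The nonanticipativity subspace $\VV_r$ consists
of the mappings $y\colon\Xi\to\RR^{r_1}\times\cdots\times\RR^{r_N}$
whose $k$th block $y_{[k]}$ is constant on each stage-$k$ node. Thus
$v\in\VV_r^\perp$ if and only if each $v_{[k]}$ sums to zero over each
stage-$k$ node.

A \emph{density} is a vector in $\RR_+^b$ with mean $1$. For each stage
$k$, a nonempty compact convex set $Q_k$ of densities defines the
one-step coherent risk measure
\begin{equation}
\label{e:step}
\rho_k\colon\RR^b\to\RR\colon
z\mapsto\max_{u\in Q_k}\frac1b\sum_{i=1}^bu_iz_i.
\end{equation}
The \emph{nested risk} of a cost $Z\in\RR^\Xi$ is $\rho(Z)=Z_1$, where
$Z_{N+1}=Z$ and $Z_k(\nu)=\rho_k(Z_{k+1}(\nu,\cdot))$ for every
stage-$k$ node $\nu$.
\end{model}

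\begin{problem}[nested risk-averse programming]
\label{prob:1}
In Model~\ref{m:1}, let $\VV=\VV_{(d_1,\ldots,d_N)}$ and
$d=d_1+\cdots+d_N$. We are given convex functions
$f(\xi,\cdot)\colon\RR^d\to\RR$ and nonempty closed convex sets
$C(\xi)\subset\RR^d$, and we wish to
\begin{equation}
\underset{x\in\VV,\;(\forall\xi\in\Xi)\;x(\xi)\in C(\xi)}
{\operatorname{minimize}}\quad\rho\bigl(f(\cdot,x(\cdot))\bigr).
\end{equation}
We assume that the minimum is attained and that some $x\in\VV$
satisfies $x(\xi)\in\ri C(\xi)$ for all $\xi$.
\end{problem}

Progressive hedging \cite{RW91} and its block-activated relatives
\cite{Bar20,EWW25} address risk-neutral programs whose scenarios are
linked by nonanticipativity alone. The algorithm of \cite{Bui25}
addresses the wider class of equilibrium problems, modeled on
\cite{RW17},
\begin{equation}
\label{e:equi}
\text{find $x\in\VV$ and $v\in\VV^\perp$ such that}\;\;
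(\forall\xi\in\Xi)\;\;{-}v(\xi)\in A(\xi,x(\xi))+N_{C(\xi)}x(\xi),
\end{equation}
where $A(\xi,\cdot)$ is maximally monotone and $N_{C(\xi)}$ is the
normal cone operator. Problem~\ref{prob:1} has neither form, because
$\rho$ couples the scenarios. The remedy used for CVaR in
\cite{Roc18} and \cite[Section~4]{Bui25} is to move this coupling into
additional nonanticipative variables. We formalize it for each of the
two classes.

\begin{definition}
\label{d:1}
\begin{enumerate}
\item
A \emph{risk-neutral lift} of \emph{size} $|r|$ is a family of proper
convex functions
$\ell(\xi,\cdot)\colon\RR\times\RR^{|r|}\to\left]-\infty,+\infty\right]$.
Its \emph{value} and its \emph{error} are
\begin{equation}
\varphi(Z)=\inf_{y\in\VV_r}\EE\,\ell\bigl(\cdot,Z(\cdot),y(\cdot)\bigr)
\quad\text{and}\quad
\varepsilon=\sup_{Z\in[-1,1]^\Xi}|\varphi(Z)-\rho(Z)|.
\end{equation}
The lift is \emph{exact} if $\varepsilon=0$.
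\item
An \emph{equilibrium lift} of size $|r|$ is a family of maximally
monotone operators $M(\xi,\cdot)$ on $\RR\times\RR^{|r|}$ such that,
for all $Z$ and $q$ in $\RR^\Xi$, we have $q\in\partial\rho(Z)$ if and
only if there exists $(y,v)\in\VV_r\times\VV_r^\perp$ with
\begin{equation}
\label{e:cert}
(\forall\xi\in\Xi)\quad
\bigl(q(\xi),-v(\xi)\bigr)\in M\bigl(\xi,Z(\xi),y(\xi)\bigr).
\end{equation}
\end{enumerate}
\end{definition}

The size is the number of variables added to every scenario subproblem.
The functions and operators may depend arbitrarily on the scenario and
on the tree, and they need not be tractable. For the nested mean--CVaR
and nested CVaR measures of Example~\ref{ex:1} below, we prove the
following:
\begin{enumerate}[label={\bfseries R\arabic*}]
\item
When the mean and CVaR both have positive weight, the least size of an
exact risk-neutral lift is $(N-1)(b-1)+1$ or $(N-1)(b-1)+2$. This
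follows from a lower bound for all nested coherent risk measures with
$\rho_1$ nonlinear (Theorem~\ref{t:1}).
\item
Allowing an error does not help. For nested $\cvar_\alpha$ with
$(1-\alpha)b$ an integer, risk-neutral lifts of size $o(b)$ are
asymptotically no more accurate than a lift of size one which ignores
risk at all stages but the last (Theorem~\ref{t:2}). A lower bound
linear in $b$ holds at a fixed accuracy under general assumptions on
two of the stages (Theorem~\ref{t:3}).
\item
There is an equilibrium lift of size $2N-1$, and no smaller one exists
if the mean has positive weight and $b\geq4$ (Theorem~\ref{t:4}). It
lets the algorithm of \cite{Bui25} solve Problem~\ref{prob:1} by means
of projections and one univariate equation per activated scenario
(Corollary~\ref{c:1}).
\end{enumerate}
For instance, with five stages and one hundred branches, nested
mean--CVaR needs at least $397$ additional variables as a risk-neutral
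program and exactly $9$ as an equilibrium problem. The generality of
\eqref{e:equi} therefore pays off even when the original task is a
convex minimization problem.

Section~\ref{sec:2} reviews earlier work and outlines the arguments.
Section~\ref{sec:3} establishes \textbf{R1} and \textbf{R2}, and
Section~\ref{sec:4} establishes \textbf{R3}.

\section{Related work and our approach}
\label{sec:2}

The discussion centers on the following case of Model~\ref{m:1}.

\begin{example}[nested mean--CVaR]
\label{ex:1}
Let $\alpha\in\left]0,1\right[$ and $\lambda\in\left]0,1\right]$, and
take $\rho_k=(1-\lambda)\EE+\lambda\cvar_\alpha$ for every $k$. Set
\begin{equation}
a=1-\lambda,\quad c=1-\lambda+\frac{\lambda}{1-\alpha},
\quad\text{and}\quad\psi\colon t\mapsto\max\{at,ct\}.
\end{equation}
Then $0\leq a<1<c$, the set $Q_k$ consists of the densities in
$[a,c]^b$, and the formula of \cite{RU00} reads
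\begin{equation}
\label{e:ru}
\rho_k(z)=\min_{y\in\RR}\Bigl(y+\frac1b\sum_{i=1}^b\psi(z_i-y)\Bigr).
\end{equation}
The case $a=0$ is \emph{nested $\cvar_\alpha$}.
\end{example}

\begin{remark}[existing reformulations]
\begin{enumerate}
\item
For the CVaR of the total cost, the reformulation in
\cite{Roc18,Bui25} is an exact risk-neutral lift of size one.
\item
Guigues, Shapiro, and Cheng \cite[Section~4.2]{GSC23} bound nested risk
from above by composing the integrands of \eqref{e:ru} along each
scenario. In our terms this is a risk-neutral lift of size $N$, and
they point out that Jensen's inequality leaves a gap. By \textbf{R1}
and \textbf{R2}, no choice of convex integrands closes the gap for all
costs unless the size grows with $b$.
\item
Other methods keep a second kind of coupling between scenarios: a
master problem over probability measures in \cite{CPR12}, expectation
constraints in \cite{SYYZ20}, and conic constraints at the nodes in
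\cite{SSP19}. The risk-neutral reformulation of \cite{LS20} uses a
change of measure which depends on the solution. These constructions
fall outside Definition~\ref{d:1}, and our bounds do not restrict them.
\end{enumerate}
\end{remark}

\begin{remark}[existing obstructions]
The closest impossibility results known to us concern Bayes risks, that
is, minimal expected losses. Frongillo and Kash \cite{FK21} bound their
elicitation complexity. Embrechts, Mao, Wang, and Wang \cite{EMWW21}
characterize, under invariance and continuity conditions, the coherent
ones arising from a scalar estimator. Both works treat one stage and
one loss function which must serve a whole class of distributions. Here
the probabilities are fixed, each scenario has its own loss, and the
auxiliary variables adapt to the tree. Each $\rho_k$ in
Example~\ref{ex:1} is a scalar Bayes risk, so our obstruction comes
from nesting. We are not aware of earlier lower bounds on the sizes in
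Definition~\ref{d:1} for nested risk measures.
\end{remark}

Our approach to risk-neutral lifts is to attach a nonanticipativity
multiplier to each linear minorant of $\rho$. Minorants can then be
mixed with \emph{scenario-dependent} weights, as long as the mixed
multiplier stays in $\VV_r^\perp$. A small lift imposes few equations
on the weights, whereas a nested risk measure tolerates few mixtures.
A dimension count gives \textbf{R1}, and the extreme point argument of
the Shapley--Folkman lemma \cite{Sta69} gives \textbf{R2}.

The construction in \textbf{R3} is a Lagrangian for the standard dual
representation of $\rho$, in the spirit of \cite{CPR12,RS20}. Its
resolvent formula extends that of \cite[Section~4]{Bui25}. The matching
lower bound adapts the cut-and-paste argument for message spaces in
decentralized resource allocation \cite{Hur77}. Maximal monotonicity
replaces the regularity assumptions which that argument usually needs.

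\section{Lower bounds for risk-neutral lifts}
\label{sec:3}

We use the convex analysis of \cite{BC17,Roc70} and the following dual
description of $\rho$ (see \cite{RS06}). Given $q\in\RR^\Xi$, let
$w_k(\nu)$ be the average of $q$ over the stage-$k$ node $\nu$, so that
$w_{N+1}=q$. Let $\QQ$ be the compact convex set of all $q$ such that
\begin{equation}
\label{e:env}
w_1=1\quad\text{and}\quad w_{k+1}(\nu,\cdot)\in w_k(\nu)Q_k
\;\;\text{for every $k\leq N$ and every stage-$k$ node $\nu$}.
\end{equation}
For $q\in\QQ$, we have $\EE(w_{k+1}Z_{k+1})\leq\EE(w_kZ_k)$. Equality
holds for all $k$ exactly when
\begin{equation}
\label{e:opt}
\text{$w_{k+1}(\nu,\cdot)/w_k(\nu)$ attains the maximum in
\eqref{e:step} for $Z_{k+1}(\nu,\cdot)$ whenever $w_k(\nu)>0$.}
\end{equation}
Hence $\rho(Z)=\max_{q\in\QQ}\EE(qZ)$, and $\partial\rho(Z)$ is the set
of all $q\in\QQ$ which satisfy \eqref{e:opt}.

The three theorems of this section rest on the next lemma. It requires
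neither lower semicontinuity nor a constraint qualification.

\begin{lemma}
\label{l:1}
Consider a risk-neutral lift with error $\varepsilon<+\infty$, and let
$q^1,\ldots,q^p\in\QQ$. Then there exist $v^j\in\VV_r^\perp$ and
$s^j\in\RR^\Xi$ with $\EE s^j\leq\varepsilon$ such that the following
holds. If $t^1,\ldots,t^p\colon\Xi\to[0,1]$ satisfy $\sum_jt^j=1$ and
$\sum_jt^jv^j\in\VV_r^\perp$, then
\begin{equation}
\label{e:mix}
(\forall Z\in[-1,1]^\Xi)\quad
\varphi(Z)\geq\EE\sum_{j=1}^pt^j(q^jZ-s^j).
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the set of all $y\in\VV_r$ such that
$\EE\,\ell(\cdot,Z,y)<+\infty$ for some $Z\in[-1,1]^\Xi$. It is convex,
and it is nonempty since $\varphi(0)<+\infty$. Put
$Y(\xi)=\{y(\xi)\mid y\in F\}$. Fix $j$ and define
\begin{equation}
g(\xi,\mathsf y)=\inf_{z\in[-1,1]}
\bigl(\ell(\xi,z,\mathsf y)-q^j(\xi)z\bigr)
\;\;\text{if $\mathsf y\in Y(\xi)$},\qquad
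g(\xi,\mathsf y)=+\infty\;\;\text{otherwise}.
\end{equation}
The function $g(\xi,\cdot)$ is convex. It is finite on $Y(\xi)$,
because a proper convex function has an affine minorant. Hence
$G\colon y\mapsto\EE g(\cdot,y(\cdot))$ is proper and convex, with
domain $\prod_\xi Y(\xi)$. For $y\in\VV_r$,
\begin{equation}
G(y)\geq\inf_{Z\in[-1,1]^\Xi}\bigl(\varphi(Z)-\EE(q^jZ)\bigr)
\geq-\varepsilon.
\end{equation}
By \cite[Theorem~6.6]{Roc70}, every $y\in\ri F$ satisfies
$y(\xi)\in\ri Y(\xi)$ for all $\xi$. Thus $\VV_r$ meets the relative
interior of the domain of $G$, and Fenchel's duality theorem
\cite[Theorem~31.1]{Roc70} provides $v^j\in\VV_r^\perp$ such that
$G(y)-\EE\scal{v^j}{y}\geq-\varepsilon$ for every
$y\colon\Xi\to\RR^{|r|}$. Consequently, the numbers
$s^j(\xi)=\sup_{\mathsf y}(\scal{v^j(\xi)}{\mathsf y}-g(\xi,\mathsf y))$
are finite, $\EE s^j\leq\varepsilon$, and
\begin{equation}
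\label{e:minor}
(\forall z\in[-1,1])(\forall\mathsf y\in Y(\xi))\quad
\ell(\xi,z,\mathsf y)\geq
q^j(\xi)z+\scal{v^j(\xi)}{\mathsf y}-s^j(\xi).
\end{equation}
Now let $Z\in[-1,1]^\Xi$ and $y\in F$. Evaluate \eqref{e:minor} at
$(Z(\xi),y(\xi))$, multiply by $t^j(\xi)$, sum over $j$, and take
expectations. The terms in $y$ vanish since
$\sum_jt^jv^j\in\VV_r^\perp$. The infimum defining $\varphi(Z)$ may be
restricted to $F$, so \eqref{e:mix} follows.
\end{proof}

\begin{theorem}
\label{t:1}
In Model~\ref{m:1}, let $\kappa_k$ be the largest number of nonzero
entries of an extreme point of $Q_k$. Then the following hold:
\begin{enumerate}
\item
If $Q_1$ is not a singleton, every exact risk-neutral lift satisfies
\begin{equation}
\label{e:main}
|r|\geq1+\sum_{k=2}^N(\kappa_k-1).
\end{equation}
\item
In Example~\ref{ex:1}, there is an exact risk-neutral lift of size
$(N-1)(b-1)+2$.
\item
In Example~\ref{ex:1}, the least size of an exact risk-neutral lift is
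$(N-1)(b-1)+1$ or $(N-1)(b-1)+2$ if $a>0$. It is at least
$(N-1)(\lceil(1-\alpha)b\rceil-1)+1$ if $a=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Take distinct $u^1,u^2\in Q_1$ and let $S_1$ be the set of indices
at which they differ. For $k\geq2$, take an extreme point $e^k$ of
$Q_k$ whose support $S_k$ has $\kappa_k$ elements. Set
\begin{equation}
\Pi(\xi)=\prod_{k=2}^Ne^k(\xi_{[k]})
\quad\text{and}\quad
q^j(\xi)=u^j(\xi_{[1]})\Pi(\xi)\quad(j=1,2).
\end{equation}
Then $q^1,q^2\in\QQ$. Let $v^j$ and $s^j$ be given by Lemma~\ref{l:1},
and put
\begin{equation}
n_k=\prod_{j<k}\card S_j
\quad\text{and}\quad D_k=\sum_{j\leq k}r_jn_j.
\end{equation}

Fix $k\in\{1,\ldots,N\}$. The functions $\tau$ of
$(\xi_{[1]},\ldots,\xi_{[k]})$ which vanish outside
$S_1\times\cdots\times S_k$ form a space of dimension $n_{k+1}$. Let
$T_k$ be the subspace on which $\tau(v^1-v^2)\in\VV_r^\perp$. The
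zero-sum conditions at a stage $j>k$ hold automatically, since $\tau$
is constant on stage-$j$ nodes. At a stage $j\leq k$, the function
$\tau$ vanishes outside $n_j$ fixed nodes, each of which contributes
$r_j$ equations. Therefore
\begin{equation}
\label{e:dim}
\dim T_k\geq n_{k+1}-D_k.
\end{equation}

Next, let $\tau\in T_k$ satisfy $|\tau|\leq1/2$, and set
$q^\pm=(q^1+q^2)/2\pm\tau(q^1-q^2)$. Apply \eqref{e:mix} with the
weights $(1/2\pm\tau,1/2\mp\tau)$. We obtain numbers $\sigma^\pm$ with
$\sigma^++\sigma^-=\EE(s^1+s^2)\leq0$ such that
$\rho(Z)\geq\EE(q^\pm Z)-\sigma^\pm$ on $[-1,1]^\Xi$. The choice $Z=0$
gives $\sigma^\pm\geq0$, whence $\sigma^\pm=0$. By homogeneity and
separation, $q^\pm\in\QQ$.

Denote the node averages of $q^\pm$ by $w_j^\pm$. At a stage-$j$ node
$\nu$ with $j\geq2$, the identity $q^++q^-=q^1+q^2$ and \eqref{e:env}
yield
\begin{equation}
w^+_{j+1}(\nu,\cdot)+w^-_{j+1}(\nu,\cdot)
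=\bigl(w^+_j(\nu)+w^-_j(\nu)\bigr)e^j
\quad\text{and}\quad
w^\pm_{j+1}(\nu,\cdot)\in w^\pm_j(\nu)Q_j.
\end{equation}
Hence $w^+_{j+1}(\nu,\cdot)=w^+_j(\nu)e^j$. This is immediate if one of
$w_j^\pm(\nu)$ is zero, and it follows from the extremality of $e^j$
otherwise. Thus $q^+=w_2^+\Pi$, that is,
\begin{equation}
\tau(u^1-u^2)\Pi=h\Pi,\quad\text{where}\;\;h=w_2^+-(u^1+u^2)/2.
\end{equation}
The function $h$ depends only on $\xi_{[1]}$, vanishes outside $S_1$,
and has mean zero. Moreover, $\tau=h/(u^1-u^2)$ on
$S_1\times\cdots\times S_k$. It follows that $\dim T_k\leq n_2-1$, and
\eqref{e:dim} gives
\begin{equation}
\label{e:Dk}
(\forall k\in\{1,\ldots,N\})\quad D_k\geq n_{k+1}-n_2+1.
\end{equation}
Finally, summation by parts shows that
\begin{equation}
|r|=\frac{D_N}{n_N}
+\sum_{k=1}^{N-1}\Bigl(\frac1{n_k}-\frac1{n_{k+1}}\Bigr)D_k,
\end{equation}
which is nondecreasing in every $D_k$. All the inequalities
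\eqref{e:Dk} are equalities for $r=(1,\kappa_2-1,\ldots,\kappa_N-1)$.
This proves \eqref{e:main}.

(ii): We use an epigraphical formulation. Let $y_{[1]}\in\RR$ and
$y_{[2]}\in\RR^b$. For $k\geq3$, let $y_{[k]}$ range over the
$(b-1)$-dimensional space of zero-mean vectors in $\RR^b$. Set
$\ell(\xi,z,y)=y_{[1]}+\psi(\rho_2(y_{[2]})-y_{[1]})$ if
\begin{equation}
\label{e:epi}
z\leq y_{[2]}(\xi_{[2]})
+\sum_{k=3}^N\bigl(y_{[k]}(\xi_{[k]})-\rho_k(y_{[k]})\bigr),
\end{equation}
and $\ell(\xi,z,y)=+\infty$ otherwise. This function is convex because
$\psi$ is convex and nondecreasing. Suppose that $Z$ and $y\in\VV_r$
satisfy \eqref{e:epi} in every scenario. Applying
$\rho_N,\ldots,\rho_2$ in turn gives $Z_2\leq\rho_2(y_{[2]})$, so
$\EE\,\ell(\cdot,Z,y)\geq\rho(Z)$ by \eqref{e:ru}. For equality, take
$y_{[1]}$ optimal in \eqref{e:ru} for $Z_2$, take
$y_{[2]}(\nu)=Z_3(\nu,\cdot)$ and, for $k\geq3$, take $y_{[k]}(\nu)$
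equal to $Z_{k+1}(\nu,\cdot)$ minus its mean.

(iii): If $a>0$, every element of $Q_k$ has $b$ nonzero entries. If
$a=0$, it has at least $b/c=(1-\alpha)b$. Now use (i) and (ii).
\end{proof}

\begin{remark}
The bound \eqref{e:main} can be attained. Let $\rho_1$ be as in
Example~\ref{ex:1} and let $\rho_2,\ldots,\rho_N$ be expectations, so
that $\kappa_2=\cdots=\kappa_N=b$. With zero-mean vectors
$y_{[2]},\ldots,y_{[N]}$, set
$\ell(\xi,z,y)=y_{[1]}+\psi(z-y_{[1]}-\sum_{k\geq2}y_{[k]}(\xi_{[k]}))$.
Jensen's inequality gives $\varphi\geq\rho$, and the choice
$y_{[k]}(\nu)=Z_{k+1}(\nu,\cdot)-Z_k(\nu)$ gives equality.
\end{remark}

To treat inexact lifts, we select weights in Lemma~\ref{l:1} which are
$0$ or $1$ in all but a few scenarios. We write $1_B$ for the function
equal to $1$ on $B$ and to $0$ elsewhere.

\begin{lemma}
\label{l:2}
Consider a risk-neutral lift with error $\varepsilon<+\infty$, and let
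$B_1,\ldots,B_p\subset\Xi$. Then there exists $B\subset\Xi$ such that,
for every stage-$N$ node $\nu$,
\begin{equation}
\rho(1_B)\geq\frac1p\sum_{j=1}^p\rho(1_{B_j})-\varepsilon
\quad\text{and}\quad
\card(B\cap\nu)\leq\frac1p\sum_{j=1}^p\card(B_j\cap\nu)+|r|+1.
\end{equation}
\end{lemma}

\begin{proof}
Set $Z^j=2\cdot1_{B_j}-1$, take $q^j\in\partial\rho(Z^j)$, and let
$v^j$ and $s^j$ be given by Lemma~\ref{l:1}. For each stage-$N$ node
$\nu$, consider the polytope of nonnegative arrays
$(t^j(\xi))_{j\leq p,\,\xi\in\nu}$ which satisfy $\sum_jt^j(\xi)=1$ for
every $\xi\in\nu$ and
\begin{equation}
\label{e:poly}
\sum_{\xi\in\nu}\sum_{j=1}^p\Bigl(t^j(\xi)-\frac1p\Bigr)
\bigl(v^j(\xi),1_{B_j}(\xi)\bigr)=0\in\RR^{|r|+1}.
\end{equation}
It contains the constant array $1/p$. Choose an extreme point which
maximizes $\sum_{\xi\in\nu}\sum_jt^j(q^jZ^j-s^j)$. There are $b+|r|+1$
equations, so this point has at most $b+|r|+1$ nonzero entries. Each of
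the $b$ scenarios in $\nu$ carries at least one of them. Hence at most
$|r|+1$ scenarios in $\nu$ carry more than one.

Let $B$ be the set of all $\xi$ such that $\xi\in B_j$ and $t^j(\xi)>0$
for some $j$. Then $1_B=\sum_jt^j1_{B_j}$ outside those exceptional
scenarios, and \eqref{e:poly} gives the cardinality bound. It also
gives $\sum_jt^jv^j\in\VV_r^\perp$, since each node of stage at most
$N$ is a union of stage-$N$ nodes. The cost $Z=2\cdot1_B-1$ satisfies
$Z\geq Z^j$ wherever $t^j>0$, and $q^j\geq0$. Thus, by \eqref{e:mix}
and the choice of the weights,
\begin{equation}
\rho(Z)+\varepsilon\geq\EE\sum_jt^j(q^jZ^j-s^j)
\geq\frac1p\sum_j\EE(q^jZ^j-s^j)
\geq\frac1p\sum_j\rho(Z^j)-\varepsilon.
\end{equation}
It remains to use $\rho(Z)=2\rho(1_B)-1$ and
$\rho(Z^j)=2\rho(1_{B_j})-1$.
\end{proof}

\begin{theorem}
\label{t:2}
Let $\rho$ be nested $\cvar_\alpha$, suppose that $\kappa=(1-\alpha)b$
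is an integer, and set $\beta=(1-\alpha)^{N-1}$. Then the following
hold:
\begin{enumerate}
\item
Every risk-neutral lift has error
$\varepsilon\geq1-\beta-(|r|+1)/\kappa$.
\item
Some risk-neutral lift of size one has error at most $1-\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Assume that $\varepsilon<+\infty$. Apply Lemma~\ref{l:2} to all
the sets $K_1\times\cdots\times K_N$ with $\card K_k=\kappa$ for every
$k$. Their indicators have nested risk $1$, and on average they meet a
given stage-$N$ node in $\beta\kappa$ scenarios. We obtain $B$ such
that
\begin{equation}
1-\varepsilon\leq\rho(1_B)\leq\max_\nu\frac{\card(B\cap\nu)}{\kappa}
\leq\beta+\frac{|r|+1}{\kappa}.
\end{equation}

(ii): Use one variable at stage $N$ and
$\ell(\xi,z,y)=y+\psi(z-y)+1-\beta$. Then $\varphi(Z)=\EE Z_N+1-\beta$.
Let $Z\in[-1,1]^\Xi$. By \eqref{e:env} and \eqref{e:opt},
$\rho(Z)=\EE(w_NZ_N)$ for some $w_N$ with mean $1$ and values in
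$[0,1/\beta]$. Since each $\rho_k$ dominates the mean and
$\max\{w_N-1,0\}\leq(1-\beta)w_N$, we get
$0\leq\rho(Z)-\EE Z_N\leq\EE|w_N-1|\leq2(1-\beta)$.
\end{proof}

For comparison, the constant $\varphi=0$ has error $1$. When $N=3$,
$\alpha=0.9$, and $b=1000$, every lift of size nine still has error at
least $0.89$. The next theorem shows that the need for a size linear in
$b$ is not specific to CVaR.

\begin{theorem}
\label{t:3}
In Model~\ref{m:1}, let $\eta\in\left]0,1\right]$ and
$\sigma\in\left]0,1\right[$, and suppose that:
\begin{enumerate}[label={\normalfont(\alph*)}]
\item
For some $k<N$, the set $Q_k$ contains every density in
$[1-\eta,1+\eta]^b$.
\item
$\rho_N$ is invariant under permutations, and $\rho_N(1_K)\leq\eta/6$
whenever $\card K\leq\sigma b$.
\end{enumerate}
Then every risk-neutral lift with error $\varepsilon<+\infty$ satisfies
$|r|\geq(\eta\sigma/6-\varepsilon)b-2$.
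\end{theorem}

\begin{proof}
Set $h=\lfloor\sigma b/2\rfloor$. We may assume that $h\geq1$, since
the claimed bound is negative otherwise. Put
$\omega_i=\rho_N(1_{\{1,\ldots,i\}})$ for $0\leq i\leq b$, and
$\omega_i=1$ for $i>b$. This sequence is nondecreasing and
$\omega_{2h}\leq\eta/6$. By symmetry and convexity, $Q_N$ contains the
constant density, so $\omega_i\geq i/b$ for $i\leq b$. The increments
$\delta_i=\omega_{i+h}-\omega_i\geq0$ therefore satisfy
\begin{equation}
\Delta:=\sum_{i=0}^{b-h}\delta_i
=\sum_{i=b-h+1}^b\omega_i-\sum_{i=0}^{h-1}\omega_i
\geq h\Bigl(1-\frac hb-\omega_{2h}\Bigr)
\geq h(1-2\omega_{2h})\geq\frac{2h}3.
\end{equation}

Fix $i\in\{h,\ldots,b-h\}$ and set
$\theta=\lfloor b/2\rfloor/b\geq1/3$. Let $g\in\{-1,0,1\}^b$ range over
the vectors with $\lfloor b/2\rfloor$ entries equal to $1$ and as many
equal to $-1$. Define
$B_g=\{\xi\mid\xi_{[N]}\leq i+hg(\xi_{[k]})\}$. Using the density
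$1+\eta g\in Q_k$, we find
\begin{equation}
\rho(1_{B_g})\geq
\omega_i+\theta\bigl((1+\eta)\delta_i-(1-\eta)\delta_{i-h}\bigr).
\end{equation}
On average over $g$, the set $B_g$ meets a given stage-$N$ node in $i$
scenarios. The set $B$ of Lemma~\ref{l:2} thus satisfies
$\rho(1_B)\leq\omega_{i+|r|+1}$, and so
\begin{equation}
\theta\bigl((1+\eta)\delta_i-(1-\eta)\delta_{i-h}\bigr)
\leq\omega_{i+|r|+1}-\omega_i+\varepsilon.
\end{equation}
Sum over $i\in\{h,\ldots,b-h\}$. We have
$\sum_i\delta_i\geq\Delta-h\omega_{2h}$ and
$\sum_i\delta_{i-h}\leq\Delta$, while the right-hand side telescopes.
This yields
\begin{equation}
|r|+1+\varepsilon b\geq\theta(2\eta\Delta-2h\omega_{2h})
\geq\frac{\eta h}3\geq\frac{\eta\sigma b}6-\frac13.
\qedhere
\end{equation}
\end{proof}

\begin{remark}[law-invariant risk measures]
Suppose that each $\rho_k$ is obtained by evaluating, on empirical
distributions, a fixed law-invariant coherent risk measure $R_k$ on
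$L^\infty[0,1]$. Such a measure is a supremum of mixtures of
$(\cvar_\alpha)_{\alpha\in[0,1]}$ \cite{Kus01,JST06}. If $R_k\neq\EE$
for some $k<N$, then $R_k$ dominates a measure as in
Example~\ref{ex:1}, and (a) holds for all $b$ with
$\eta=\min\{1-a,c-1\}$. If also $R_N(1_{[0,s]})\to0$ as $s\downarrow0$,
then (b) holds with $\sigma$ independent of $b$. Under these two
conditions, some fixed accuracy requires a size linear in $b$.

Neither condition can be dropped. For $N=2$, the pair
$(\rho_1,\rho_2)=(\EE,\cvar_\alpha)$ has an exact lift of size one, and
the pair $(\cvar_\alpha,\max)$ has an exact lift of size two.
\end{remark}

\section{Application: A minimal equilibrium formulation of nested
mean--CVaR}
\label{sec:4}

Throughout this section, $\rho$ is as in Example~\ref{ex:1}. We
introduce thresholds $y=(y_1,\ldots,y_N)$ and weights
$w=(w_2,\ldots,w_N)$, with the convention $w_1=1$. The variables $y_k$
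and $w_k$ belong to stage $k$. This corresponds to
$\bar r=(1,2,\ldots,2)$, for which $|\bar r|=2N-1$. The polytope
\begin{equation}
W=\bigl\{w\in\RR^{N-1}\bigm|
aw_{k-1}\leq w_k\leq cw_{k-1}\;\;\text{for $2\leq k\leq N$}\bigr\}
\end{equation}
lies in $\RR_+^{N-1}$ and has $(1,\ldots,1)$ in its interior. Given a
convex function $f\colon\RR^d\to\RR$, define
\begin{equation}
L_f(x,y,w)=\sum_{k=1}^{N-1}y_k(w_k-w_{k+1})
+w_N\bigl(y_N+\psi(f(x)-y_N)\bigr)
\end{equation}
if $w_N\geq0$, and $L_f(x,y,w)=-\infty$ otherwise. This function is
convex in $(x,y)$ and concave in $w$. Hence the operator
\begin{equation}
A_f=\partial_{(x,y)}L_f\times\partial_w(-L_f),
\end{equation}
taken to be empty where $w_N<0$, is monotone. We first compute its
resolvent. By convention, $\prox_0=\Id$ and $q/0=+\infty$.

\begin{proposition}
\label{p:1}
Let $\gamma>0$ and
$(\bar x,\bar y,\bar w)\in\RR^d\times\RR^N\times\RR^{N-1}$. Writing
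$w_{N+1}=q$, consider the strictly concave quadratic function
\begin{equation}
H(w,q)=\sum_{k=1}^N\Bigl(\bar y_k(w_k-w_{k+1})
-\frac\gamma2(w_k-w_{k+1})^2\Bigr)-\frac{\|w-\bar w\|^2}{2\gamma},
\end{equation}
and set $\chi(q)=\max\{H(w,q)\mid aw_N\leq q\leq cw_N\}$ for $q\geq0$.
Then the following hold:
\begin{enumerate}
\item
$\chi'$ is continuous, strictly decreasing, and piecewise affine with
at most three pieces.
\item
If $f(\bar x)+\chi'(0)\leq0$, set $q=0$. Otherwise, the equation
\begin{equation}
\label{e:uni}
f(\prox_{\gamma qf}\bar x)+\chi'(q)=0
\end{equation}
has a unique solution $q>0$. In both cases,
$(\Id+\gamma A_f)^{-1}(\bar x,\bar y,\bar w)=(x,y,w)$, where $w$
attains $\chi(q)$,
\begin{equation}
\label{e:xy}
x=\prox_{\gamma qf}\bar x,\quad\text{and}\quad
y_k=\bar y_k-\gamma(w_k-w_{k+1})\quad(1\leq k\leq N).
\end{equation}
\item
$A_f$ is maximally monotone.
\end{enumerate}
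\end{proposition}

\begin{proof}
(i): Maximizing $H$ over $w_2,\ldots,w_{N-1}$ amounts to solving a
tridiagonal linear system. It leaves a function
$p(q)-\zeta(w_N-m(q))^2$, where $p$ is a strictly concave quadratic,
$m$ is affine, and $\zeta>0$. The remaining constraint is
$q/c\leq w_N\leq q/a$. Therefore
\begin{equation}
\chi(q)=p(q)-\zeta\max\{q/c-m(q),0\}^2-\zeta\max\{m(q)-q/a,0\}^2.
\end{equation}
Moreover, $\chi$ is strictly concave, as a partial maximum of $H$ over
a convex set.

(ii): On the cone $P=\{(w,q)\mid aw_N\leq q\leq cw_N\}$, we have
$w_N\geq0$ and $q\geq0$. For $(w,q)\in P$, set
\begin{equation}
\Lambda(x,y,w,q)=\sum_{k=1}^Ny_k(w_k-w_{k+1})+qf(x)+R(x,y,w),
\end{equation}
where
$R(x,y,w)=(\|x-\bar x\|^2+\|y-\bar y\|^2-\|w-\bar w\|^2)/(2\gamma)$.
The maximum of $\Lambda$ over the admissible $q$ is $L_f+R$. Its
minimum over $(x,y)$ is attained only at \eqref{e:xy} and equals
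$e(q)+H(w,q)$, where $e(q)=\min_x(qf(x)+\|x-\bar x\|^2/(2\gamma))$.

The function $e$ is concave on $\RR_+$, and
$q\mapsto f(\prox_{\gamma qf}\bar x)$ is a continuous selection of its
supergradients. This selection is therefore $e'$. By (i), $e'+\chi'$ is
continuous and strictly decreasing, and it tends to $-\infty$. Hence
$q$ is well defined, and $(w,q)$ maximizes $e+H$ over $P$.

With $(x,y)$ as in \eqref{e:xy}, the concave functions $e+H$ and
$\Lambda(x,y,\cdot,\cdot)$ have the same gradient at $(w,q)$. Thus
$(w,q)$ also maximizes the latter over $P$, and $(x,y,w,q)$ is a saddle
point of $\Lambda$. For all $(x',y',w')$, it follows that
\begin{equation}
(L_f+R)(x,y,w')\leq\Lambda(x,y,w,q)\leq\Lambda(x',y',w,q)
\leq(L_f+R)(x',y',w).
\end{equation}
So $(x,y,w)$ is a saddle point of $L_f+R$, which means that
$(\bar x-x,\bar y-y,\bar w-w)\in\gamma A_f(x,y,w)$.

(iii): By (ii), $\Id+A_f$ is surjective, and Minty's theorem
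\cite[Theorem~21.1]{BC17} applies.
\end{proof}

We state the reformulation with an arbitrary subspace and a linear
term, since it will be used twice.

\begin{proposition}
\label{p:2}
Let $f(\xi,\cdot)\colon\RR^d\to\RR$ be convex and let
$C(\xi)\subset\RR^d$ be closed and convex. Let $g\in(\RR^d)^\Xi$, and
let $\XX$ be a vector subspace of $(\RR^d)^\Xi$ which meets
$\prod_\xi\ri C(\xi)$. Then $x\in\XX$ minimizes
$\rho(f(\cdot,x(\cdot)))-\EE\scal{g}{x}$ over $\XX\cap\prod_\xi C(\xi)$
if and only if there exist $(y,w)\in\VV_{\bar r}$ and
$v\in(\XX\times\VV_{\bar r})^\perp$ such that
\begin{equation}
\label{e:kkt}
(\forall\xi\in\Xi)\quad(g(\xi),0,0)-v(\xi)\in
\bigl(A_{f(\xi,\cdot)}+N_{C(\xi)\times\RR^N\times W}\bigr)
\bigl(x(\xi),y(\xi),w(\xi)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Below, $y$ is nonanticipative and $\WW$ is the compact convex set of
nonanticipative $W$-valued mappings. Let $\Phi(x,y,w)$ be the
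expectation of $\xi\mapsto L_{f(\xi,\cdot)}(x(\xi),y(\xi),w(\xi))$. Fix
$x$ and put $Z=f(\cdot,x(\cdot))$. We claim that
\begin{equation}
\label{e:minmax}
\min_y\max_{w\in\WW}\Phi(x,y,w)=\rho(Z).
\end{equation}
First, let $w\in\WW$ consist of the node averages of some
$q\in\partial\rho(Z)$. For every $y$, we have
$\EE(y_k(w_k-w_{k+1}))=0$, so \eqref{e:ru} gives
$\Phi(x,y,w)\geq\EE(w_NZ_N)=\rho(Z)$. Conversely, let each $y_k(\nu)$
attain the minimum in \eqref{e:ru} for $Z_{k+1}(\nu,\cdot)$, and let
$w\in\WW$ be arbitrary. The numbers
$J_k=\EE(\sum_{j<k}y_j(w_j-w_{j+1})+w_kZ_k)$ satisfy $J_1=\rho(Z)$,
$J_N=\Phi(x,y,w)$, and
\begin{align}
J_{k+1}-J_k
&=\EE\bigl(w_{k+1}(Z_{k+1}-y_k)-w_k(Z_k-y_k)\bigr)\nonumber\\
&\leq\EE\bigl(w_k(y_k+\psi(Z_{k+1}-y_k)-Z_k)\bigr)=0.
\end{align}
This proves \eqref{e:minmax}.

The function $\Phi-\EE\scal{g}{x}$ is continuous, convex in $(x,y)$,
and affine in $w\in\WW$. Since $\WW$ is compact, the minimax theorem
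\cite{Sio58} shows that its inf-max and max-inf values over the
feasible sets agree. In view of \eqref{e:minmax}, $x$ is therefore a
minimizer if and only if it is part of a saddle point $(x,y,w)$. In
each of the two optimization problems which define a saddle point, the
subspace meets the relative interior of the scenario-wise constraint
set. Fermat's rule and the sum rule \cite[Theorem~23.8]{Roc70} then
express their optimality conditions as \eqref{e:kkt}.
\end{proof}

We now invoke the convergence theorem of \cite[Section~3]{Bui25}. It
assumes that \eqref{e:equi} has a solution, that all scenarios are
activated initially, and that each is activated in every window of some
fixed length. The step sizes must lie in a compact subset of
$\left]0,+\infty\right[$ and the relaxations in a compact subset of
$\left]0,2\right[$. The iterates, started in $\VV\times\VV^\perp$, then
remain there and converge to a solution of \eqref{e:equi}. When the
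optional subspaces $U(\xi)$ of that theorem are the whole space,
activating $\xi$ costs one resolvent of $A(\xi,\cdot)$ and one
projection onto $C(\xi)$.

\begin{corollary}
\label{c:1}
Consider Problem~\ref{prob:1} with $\rho$ as in Example~\ref{ex:1}.
Run the algorithm of \cite{Bui25}, with activations and parameters as
above, on the subspace $\VV\times\VV_{\bar r}$, the operators
$A_{f(\xi,\cdot)}$, and the sets $C(\xi)\times\RR^N\times W$. Then the
$x$-components of the iterates lie in $\VV$ and converge to a solution
of Problem~\ref{prob:1}. Each activated scenario requires at most one
equation \eqref{e:uni}, one projection onto $C(\xi)$, and one
projection onto $W\subset\RR^{N-1}$.
\end{corollary}

\begin{proof}
Up to the order of the coordinates, $\VV\times\VV_{\bar r}$ is a
nonanticipativity subspace. By Proposition~\ref{p:2} with $\XX=\VV$ and
$g=0$, the equilibrium problem is solvable and its solutions yield
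solutions of Problem~\ref{prob:1}. Proposition~\ref{p:1} supplies
maximal monotonicity and the resolvents.
\end{proof}

Our last result shows that no variable can be saved.

\begin{theorem}
\label{t:4}
In Example~\ref{ex:1}, the following hold:
\begin{enumerate}
\item
There is an equilibrium lift of size $2N-1$.
\item
If $a>0$ and $b\geq4$, every equilibrium lift has size at least $2N-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Take $M(\xi,\cdot)=A_{\Id}+N_{\RR\times\RR^N\times W}$. The domain
of the first term meets the interior of the domain of the second, so
the sum is maximally monotone \cite[Corollary~25.5]{BC17}. Apply
Proposition~\ref{p:2} with $d=1$, $f(\xi,\cdot)=\Id$, $C(\xi)=\RR$,
$\XX=\RR^\Xi$, and $g=q$.

(ii): Consider an equilibrium lift. Fix $k\in\{1,\ldots,N\}$, and put
$n=b^{k-1}$ and $D_k=\sum_{j\leq k}r_jb^{j-1}$. Steps 1--3 show that
\begin{equation}
\label{e:cut}
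D_k\geq2b^{k-1}-1.
\end{equation}

\emph{Step 1: A family of subgradients.}
The numbers $\sigma_j=b-jc-(b-2-j)a$ decrease in steps of $c-a$ from
$\sigma_0>2a$ to $\sigma_{b-2}<2c$, so one of them lies in
$\left]2a,2c\right[$. Hence there is a density $u$ with
$u_1=u_2\in\left]a,c\right[$ and $u_i\in\{a,c\}$ for $i\geq3$. Set
$z_1=z_2=0$. For $i\geq3$, set $z_i=1$ if $u_i=c$ and $z_i=-1$ if
$u_i=a$.

Consider pairs $(Z,q)$ which depend only on the stage-$k$ node $\nu$
and on $i=\xi_{[k]}$, and for which $(Z(\nu,\cdot),q(\nu,\cdot))$ is
close to $(z,u)$ for every $\nu$. For such a pair,
$q\in\partial\rho(Z)$ if and only if $\EE q=1$ and
\begin{enumerate}[label={\normalfont(\alph*)}]
\item $Z(\nu,1)=Z(\nu,2)$ for every $\nu$;
\item $q(\nu,i)=w_k(\nu)u_i$ for every $\nu$ and every $i\geq3$;
\item $\sum_iu_iZ(\nu,i)$ does not depend on $\nu$.
\end{enumerate}
To see this, use \eqref{e:opt}. An element of $Q_k$ is optimal in
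\eqref{e:step} exactly when, for some threshold, it equals $c$ at the
costs above the threshold and $a$ at the costs below it. After stage
$k$ there is nothing to check. At stage $k$, the first two entries of
$q(\nu,\cdot)/w_k(\nu)$ lie in $\left]a,c\right[$. Feasibility and
optimality there are thus equivalent to (a) and (b), and they give
$Z_k(\nu)=b^{-1}\sum_iu_iZ(\nu,i)$. Before stage $k$, all ratios in
\eqref{e:opt} are close to $1$ and hence lie in $\left]a,c\right[$.
They are all optimal exactly when $Z_k$ is constant, which is (c).

Let $\Omega$ be a small ball around $0$ in the $(4n-2)$-dimensional
space of all $P=(s,t,m,\theta)\in(\RR^n)^4$ with
$\sum_\nu t(\nu)=\sum_\nu m(\nu)=0$. Denote the standard basis of
$\RR^b$ by $(\mathsf e_i)$ and define
\begin{align}
Z_P(\nu,\cdot)&=z
+s(\nu)\Bigl(\mathsf e_1+\mathsf e_2-\frac{2u_1}b(1,\ldots,1)\Bigr)
+t(\nu)\Bigl(\frac{\mathsf e_3}{u_3}-\frac{\mathsf e_4}{u_4}\Bigr),\\
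q_P(\nu,\cdot)&=(1+m(\nu))u+\theta(\nu)(\mathsf e_1-\mathsf e_2).
\end{align}
Conditions (a)--(c) show that
\begin{equation}
\label{e:all}
(\forall P,P'\in\Omega)\quad q_{P'}\in\partial\rho(Z_P).
\end{equation}
Let $S=\{\xi\mid\xi_{[k]}\in\{1,3\}\}$, and let $(Z,q)$ equal
$(Z_P,q_P)$ on $S$ and $(Z_{P'},q_{P'})$ outside $S$. We claim that
\begin{equation}
\label{e:paste}
q\in\partial\rho(Z)\quad\Longrightarrow\quad P=P'.
\end{equation}
Indeed, (a) gives $s=s'$, because $2u_1<b$. Condition (b) for $i=3,4$
gives $1+m=w_k=1+m'$. Averaging $q(\nu,\cdot)$ then gives
$\theta=\theta'$. Finally, (c) says that $t-t'$ is constant, and its
sum is zero.

\emph{Step 2: Convexity.}
Let $\Gamma$ be the set of all
$(P,y,v)\in\Omega\times\VV_r\times\VV_r^\perp$ such that \eqref{e:cert}
holds for $(Z_P,q_P)$. Its projection onto the first factor is
$\Omega$. For two elements of $\Gamma$, orthogonality and \eqref{e:all}
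give
\begin{equation}
\EE\bigl((Z_P-Z_{P'})(q_P-q_{P'})-\scal{y-y'}{v-v'}\bigr)=0.
\end{equation}
By monotonicity the integrand is nonnegative, so it vanishes in every
scenario. Now suppose that $(p_0,p_0^*)$ and $(p_1,p_1^*)$ lie in the
graph of a maximally monotone operator and that
$\scal{p_1-p_0}{p_1^*-p_0^*}=0$. Their convex combination
$(p_\tau,p_\tau^*)$ satisfies
\begin{equation}
\scal{p_\tau-p}{p_\tau^*-p^*}
=(1-\tau)\scal{p_0-p}{p_0^*-p^*}+\tau\scal{p_1-p}{p_1^*-p^*}\geq0
\end{equation}
for every $(p,p^*)$ in the graph, so it lies in the graph too. Since
$P\mapsto(Z_P,q_P)$ is affine, $\Gamma$ is convex.

\emph{Step 3: Pasting.}
Let $\mu(y,v)\in\RR^{2D_k}$ list the vectors $y_{[j]}(\nu)$ and
$\sum_{\xi\in\nu\cap S}v_{[j]}(\xi)$, for all $j\leq k$ and all
stage-$j$ nodes $\nu$. Suppose that $(P,y,v)$ and $(P',y',v')$ in
$\Gamma$ satisfy $\mu(y,v)=\mu(y',v')$. Then the pair equal to $(y,v)$
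on $S$ and to $(y',v')$ outside $S$ belongs to
$\VV_r\times\VV_r^\perp$. For the stages $j\leq k$, this follows from
the equality of the two lists. For $j>k$, it holds because every
stage-$j$ node lies in $S$ or in its complement. Since \eqref{e:cert}
is a scenario-wise condition, \eqref{e:paste} yields $P=P'$.

The set $\Gamma'=\{(P,\mu(y,v))\mid(P,y,v)\in\Gamma\}$ is convex. We
have just shown that the projection onto its second component is
injective on $\Gamma'$, and hence on the affine hull of $\Gamma'$.
Therefore $4n-2=\dim\Omega\leq\dim\Gamma'\leq2D_k$, which is
\eqref{e:cut}.

\emph{Step 4: Counting.}
We show by induction that $m_k=r_1+\cdots+r_k\geq2k-1$. For $k=1$, this
is \eqref{e:cut}. Let $k\geq2$, and suppose that $m_j\geq2j-1$ for
$j<k$ while $m_k\leq2k-2$. Since
$D_k=b^{k-1}m_k-\sum_{j<k}(b^j-b^{j-1})m_j$, the number $D_k$ is at
most its value for $(r_1,\ldots,r_k)=(1,2,\ldots,2,1)$. That value is
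\begin{equation}
b^{k-1}-1+\frac{2(b^{k-1}-1)}{b-1}<2b^{k-1}-1,
\end{equation}
which contradicts \eqref{e:cut}. Hence $|r|=m_N\geq2N-1$.
\end{proof}

\begin{remark}[remaining gaps]
For $a>0$, we have not decided between the two consecutive values in
Theorem~\ref{t:1}(iii). For nested $\cvar_\alpha$, the two bounds of
that theorem differ by a factor of about $1-\alpha$ when $b$ is large.
In that case, we have shown that $2N-1$ variables suffice for an
equilibrium lift, but not that they are necessary.
\end{remark}

\end{document}
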